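# One-step dynamics trap a second-order regression model at the edge of stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwala, Pedregosa and Pennington showed that gradient descent on a two-parameter quadratic regression model with eigenvalues $\{-\epsilon,1\}$ converges with curvature at most $O(\epsilon)$ below the stability threshold $2/\eta$. Their proof expands the two-step dynamics around implicitly defined nullclines and follows trajectories through two phases. We give a short proof from exact one-step identities. The weight norm decreases, and the offset from an explicit hyperbola is updated by a convex combination. These two facts produce an invariant region, and the theorem follows with explicit constants: for $\epsilon\le 1/20$, the limiting curvature lies in $[(2-\epsilon)/\eta,\,2/\eta]$. The same identities give the sharper value $(2-\epsilon/2+O(\epsilon^2))/\eta$, which the original work proved for a truncated system.

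## 1 Introduction

Gradient descent with learning rate $\eta$ is linearly unstable at minima whose curvature exceeds $2/\eta$. In neural networks the curvature often rises to this threshold and stays there, two effects known as *progressive sharpening* and the *edge of stability* (EOS) (Cohen et al., 2021). Agarwala et al. (2022, Theorem 2.1) proved that EOS behavior already occurs with one datapoint and two parameters. Their argument constructs two nullclines of the two-step map by the implicit function theorem and bounds four analytic remainders. It then treats a growth phase and a decay phase separately. We know of no other proof of their theorem.

Related models have been analyzed by tracking the iterates along a curve of approximate two-cycles (Zhu et al., 2023; Ahn et al., 2023; Song & Yun, 2023). Gan (2026a) obtains the limiting curvature for a broad class of losses $\ell(pq)$ with a three-phase, two-step analysis. That class does not contain the present model, whose two linear factors are orthogonal only when $\epsilon=1$. The center manifold approach of Gan (2026b) addresses local convergence for general losses, but does not give the $O(\epsilon)$ bound on the limiting curvature.

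In this work we prove the theorem by induction over single steps. We borrow two ideas. Measuring the offset from a curve of two-cycles comes from Agarwala et al. (2022). The update rule for the weight norm comes from work on the catapult phase (Lewkowycz et al., 2020; Meltzer et al., 2023). Our contribution is an explicit offset whose one-step update is an exact convex combination. This removes the two-step map, the implicit curves, the series expansions and the division into phases. We then use the same update to compute the final curvature up to $O(\epsilon^2)$. Both proofs are self-contained.

## 2 Two-parameter quartic loss

### 2.1 Model definition

The loss is $\mathcal L=z^2/2$ with $z=\frac12\theta^\top Q\theta$, where the symmetric $2\times2$ matrix $Q$ has eigenvalues $1$ and $-\epsilon<0$. This is the $E=0$ model of Agarwala et al. (2022). The curvature $\lambda=\|\nabla z\|^2$ is the only eigenvalue of the neural tangent kernel. At a global minimum it is also the top eigenvalue of the loss Hessian.

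Write $\theta=(p,q)$ in an orthonormal eigenbasis of $Q$, so that

$$
z=\tfrac12(p^2-\epsilon q^2),\qquad \lambda=p^2+\epsilon^2q^2. \tag{1}
$$

A prime denotes the value of a quantity after one step, and a subscript $t$ its value after $t$ steps. Gradient descent is $\theta'=\theta-\eta zQ\theta$, that is,

$$
p'=(1-\eta z)\,p,\qquad q'=(1+\epsilon\eta z)\,q. \tag{2}
$$

### 2.2 Gradient descent

Let $x=\eta z$ and $T=\eta\lambda$ be the rescaled residual and curvature, called $\tilde z$ and $T(0)$ in the original work. The stability threshold is $T=2$. We also set

$$
u=1-x,\qquad A=(1+\epsilon)\eta p^2,\qquad B=\epsilon\eta\|\theta\|^2.
$$

By Equation 1,

$$
2x=A-B,\qquad T=(1-\epsilon)A+\epsilon B=A-2\epsilon x. \tag{3}
$$

Since $\theta^\top Q\theta=2z$, we have $\|\theta'\|^2=\|\theta\|^2-4\eta z^2+\eta^2z^2\lambda$. The dynamics are therefore

$$
A'=u^2A,\qquad B'=B-\epsilon x^2(4-T). \tag{4}
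$$

Subtracting these equations and using $1-u^2=x(1+u)$ gives

$$
x'=(1-m)x,\qquad\text{where}\quad 2m=A(1+u)-\epsilon x(4-T). \tag{5}
$$

#### 2.2.1 Reduction to an averaging rule

At $\epsilon=0$, the recursion in Equation 4 leaves $B$ fixed and has a curve of two-cycles, the hyperbola $A=2/u$ (Appendix A.1). For $\epsilon>0$ we keep this hyperbola and define the offset

$$
y=A-\frac2u.
$$

The offset satisfies two exact identities, derived in Appendix B.1. The first relates it to the weight norm:

$$
B-2=y+\frac{2x^2}{u}. \tag{6}
$$

The second is its update rule. Whenever $u,u',m>0$,

$$
y'=(1-\kappa)\,y+\kappa\,(-\epsilon c),\qquad
\kappa=\frac{x^2(1+u)m}{u'},\qquad c=\frac{u}{1+u}\cdot\frac{4-T}{m}. \tag{7}
$$

Near the critical point $(x,T)=(0,2)$ we have $\kappa\approx4x^2$ and $c\approx\frac12$. Each step thus averages $y$ with a number close to $-\epsilon/2$.

#### 2.2.2 Edge of stability regime

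By Equation 6, a lower bound on $y$ and an upper bound on $B$ keep the state near the critical point. There, Equations 7 and 4 preserve those same two bounds. This leads us to the region

$$
R=\Big\{\theta:\ u>0,\quad y\ge-\epsilon,\quad B\le2+\tfrac1{20}\Big\},
$$

and to the following theorem (Appendix B.2).

**Theorem 2.1.** *Let $0<\epsilon\le1/20$.*

*(a) For every $\eta>0$ and every $\theta_0\in R$ with $z_0\ne0$, gradient descent converges to a global minimum, and*

$$
\frac2\eta-\frac\epsilon\eta\ \le\ \lim_{t\to\infty}\lambda_t\ \le\ \frac2\eta.
$$

*(b) The hypotheses of (a) hold whenever $(\eta z_0,\eta\lambda_0)$ belongs to the $\epsilon$-independent open set*

$$
\Lambda=\Big\{(x,T):\ x<1,\quad x\neq0,\quad \frac{2}{1-x}<T<2+2x+\frac1{40}\Big\}.
$$

*In particular, there are a nonempty open set $U\subset\mathbb R^2$ and $\epsilon$-independent learning rates $0<\eta_1<\eta_2$ such that (a) applies to all $\theta_0\in U$ and $\eta\in[\eta_1,\eta_2]$.*

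This gives Theorem 2.1 of Agarwala et al. (2022), with $\epsilon_c=1/20$ and $\delta_\lambda=\epsilon/\eta_1$. It also covers the initializations used in their proof (Appendix A.1).

The initial curvature need not be within $O(\epsilon)$ of the threshold. For example, $\Lambda$ contains $(-0.1,\,1.82)$ and $(0.1,\,2.224)$. However small $\epsilon$ is, both trajectories end with $T\in[2-\epsilon,2]$.

#### 2.2.3 Final curvature

A step lowers $B$ by about $2\epsilon x^2$, while its averaging weight is about $4x^2$. The offset therefore has time to forget its initial value, and should end near $-\epsilon/2$. Appendix B.3 makes this precise.

**Theorem 2.2.** *There is an absolute constant $C$ such that, under the hypotheses of Theorem 2.1(a),*

$$
\Big|\lim_{t\to\infty}\eta\lambda_t-\Big(2-\frac\epsilon2\Big)\Big|\le C\epsilon^2+\exp\Big(-\frac{x_0^2}{2\epsilon}\Big).
$$

The error is $O(\epsilon^2)$ once $x_0^2\ge4\epsilon\log(1/\epsilon)$. Agarwala et al. (2022, Appendix B.5) derived this limit after discarding the higher order terms of the dynamics, and checked it numerically. Theorem 2.2 establishes it for gradient descent itself. It plays no part in the proof of Theorem 2.1.

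## 3 Discussion

### 3.1 Lessons from the one-step dynamics

The residual changes sign at every step, which makes it natural to study every other iterate. However, the increments of $B$ and $y$ both carry a factor $x^2$, so the sign changes do not interfere with bounding them. We also never need to know whether the oscillation is growing or shrinking, since the weight norm falls in both cases. This is why one invariant region can replace the separate phases.

### 3.2 Future work

We have not optimized the constants, and it would be interesting to describe all initializations that eventually enter $R$. Another question concerns nonzero targets and multiple datapoints. A nonzero target adds a term linear in $x$ to the update of $B$, so a different monotone quantity would be needed.

## References

A. Agarwala, F. Pedregosa and J. Pennington. Second-order regression models exhibit progressive sharpening to the edge of stability. arXiv:2210.04860, 2022. Also ICML 2023; our numbering follows the arXiv version.

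K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez and Y. Zhang. Learning threshold neurons via the "edge of stability". NeurIPS, 2023.

L. Chen and J. Bruna. Beyond the edge of stability via two-step gradient updates. ICML, 2023.

J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.

E. Gan. Product-stability: provable convergence for gradient descent on the edge of stability. arXiv:2604.02653, 2026a.

E. Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026b.

I. Kreisler, M. S. Nacson, D. Soudry and Y. Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. arXiv:2305.13064, 2023.

A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein and G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218, 2020.

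D. Meltzer, M. Chen and J. Liu. Catapult dynamics and phase transitions in quadratic nets. arXiv:2301.07737, 2023.

M. Song and C. Yun. Trajectory alignment: understanding the edge of stability phenomenon via bifurcation theory. arXiv:2307.04204, 2023.

X. Zhu, Z. Wang, X. Wang, M. Zhou and R. Ge. Understanding edge-of-stability training dynamics with a minimalist example. ICLR, 2023.

## A Connection to other analyses

This appendix is for comparison and is not used in the proofs.

### A.1 Connection to Agarwala et al. (2022)

The original proof uses the branch $T=f_\epsilon(x)$ of the two-step nullcline $x''=x$ through $(0,2)$. It treats initializations for which $x_0$ and $T_0-f_\epsilon(x_0)$ are positive and sufficiently small, with the latter at most $x_0^2$. We check that these lie in $R$.

The ratio $(x''-x)/x$ is a polynomial in $(x,T,\epsilon)$ that equals $T(T-2)$ at $x=0$. By the implicit function theorem, $f_\epsilon(x)$ is jointly analytic near $x=0$, and $f_\epsilon(0)=2$.

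When $\epsilon=0$ and $y=0$, Equation 7 gives $y'=0$, and Equation 8 below gives $uu'=1$. Repeating the step gives $u'u''=1$, so $x''=x$. Hence $f_0(x)=2/(1-x)$. These are the two-cycles of the one-dimensional quartic loss studied by Chen & Bruna (2023).

It follows that $f_\epsilon(x)=2/(1-x)+O(\epsilon|x|)$, and therefore

$$
y=T-f_\epsilon(x)+O(\epsilon|x|).
$$

For sufficiently small $\epsilon$-independent constants $x_c$ and $y_c$, the region $R$ thus contains the whole box $|x|\le x_c$, $0\le T-f_\epsilon(x)\le y_c$.

### A.2 Connection to monotone quantities

Meltzer et al. (2023) use the norm update in Equation 4 for models that are homogeneous of degree two. For our model their sufficient condition is $\eta\|\theta_0\|^2<4$. It fails on $R$, where $\eta\|\theta\|^2\approx2/\epsilon$. Here it is the additional bound on $y$ that keeps $T$ below $4$.

Other monotone quantities are used in the EOS regime by Kreisler et al. (2023) and Gan (2026a). Our upper bound on the limiting curvature is the standard linear instability argument.

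## B Two-parameter model

### B.1 Derivation of the $y$ equations

Equation 6 follows from $B=A-2x=y+2/u-2x$ and $1/u=1+x+x^2/u$.

For Equation 7, note that $u'=u+mx$ by Equation 5. Using $x(1+u)=1-u^2$ and $Au-2=uy$, we get

$$
2(uu'-1)=-2(1-u^2)+2mxu=u\big[(1-u^2)y-\epsilon x^2(4-T)\big]. \tag{8}
$$

Also $y'=u^2A-2/u'=u^2y+2(uu'-1)/u'$. Therefore

$$
\begin{aligned}
u'(y'-y)&=-(1-u^2)(u'-u)\,y-\epsilon ux^2(4-T)\\
&=-x^2\big[(1+u)m\,y+\epsilon u(4-T)\big].
\end{aligned}
$$

Dividing by $u'$ gives Equation 7.

### B.2 Proof of Theorem 2.1

**Lemma B.1.** *If $0<\epsilon\le1/20$ and $\theta\in R$, then $\theta'\in R$, $B'\le B-\epsilon x^2$ and $m\ge3/2$.*

*Proof.* Equation 6 gives

$$
-\tfrac1{20}\le y\le B-2\le\tfrac1{20},\qquad \frac{2x^2}{1-x}\le\tfrac1{10}.
$$

The last inequality says $(4x+1)(5x-1)\le0$, so $|x|\le\frac14$ and $\frac45\le u\le\frac54$. Hence $A=2/u+y$ lies in $[1.55,2.55]$. So does $B$, and so does their convex combination $T$.

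By Equation 5, $2m=A+2+uy-\epsilon x(4-T)$. The last two terms have total magnitude at most $\frac1{16}+\frac1{32}<0.1$. Consequently

$$
\tfrac32\le m\le3,\qquad u'=1+(m-1)x\in\big[\tfrac12,\tfrac32\big].
$$

Equation 7 now applies, with

$$
0\le\kappa\le\tfrac1{16}\cdot\tfrac94\cdot3\cdot2<1,\qquad 0<c\le\tfrac59\cdot\tfrac52\cdot\tfrac23<1.
$$

Thus $y'$ is a convex combination of two numbers that are at least $-\epsilon$, so $y'\ge-\epsilon$. Finally, $T\le3$ and Equation 4 give $B'\le B-\epsilon x^2$. All three conditions defining $R$ are preserved. $\square$

*Proof of (a).* By Lemma B.1, the trajectory stays in $R$ and $B_{t+1}\le B_t-\epsilon x_t^2$. By Equation 6, $B_t\ge2-\epsilon$. Hence $B_t$ decreases to a limit $B_\infty\ge2-\epsilon$, and $x_t\to0$. Equations 3 and 5 show that $A_t$, $T_t$ and $m_t$ all tend to $B_\infty$.

Since $x_0\neq0$ and $m_t\ge\frac32$, Equation 5 shows that no $x_t$ vanishes. If $B_\infty>2$, it would also give $|x_{t+1}|>|x_t|>0$ for all large $t$, contradicting $x_t\to0$. Therefore

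$$
2-\epsilon\le\lim_{t\to\infty}\eta\lambda_t=B_\infty\le2.
$$

The convergence of $A_t$ and $B_t$ implies that of $p_t^2$ and $q_t^2$. Both multipliers in Equation 2 are positive, so $p_t$ and $q_t$ keep their signs. Thus $\theta_t$ converges to a point with $z=0$. $\square$

*Proof of (b).* On $\Lambda$ we have $2x^2/(1-x)<\frac1{40}$, so $|x|<\frac14$. Equation 3 gives

$$
y=T-\frac2u+2\epsilon x>-\epsilon,\qquad B=T-2x+2\epsilon x<2+\tfrac1{40}+\tfrac\epsilon2\le2+\tfrac1{20}.
$$

So the hypotheses of (a) hold.

Now take any point of $\Lambda$, such as $(-0.1,1.82)$. Since $\Lambda$ is open, there are an open disc $V$ around this point and numbers $0<\eta_1<1<\eta_2$ with $\eta V\subset\Lambda$ for all $\eta\in[\eta_1,\eta_2]$. None of these choices involves $\epsilon$.

Let $U$ be the open set $\{\theta:(z,\lambda)\in V\}$. It is nonempty, because Equation 1 is solved by

$$
p^2=\frac{\lambda+2\epsilon z}{1+\epsilon},\qquad q^2=\frac{\lambda-2z}{\epsilon(1+\epsilon)},
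$$

and both expressions are positive on $V$, where $|z|<\frac14$ and $\lambda>\frac85$. $\square$

### B.3 Proof of Theorem 2.2

We work on $R$, where the bounds in the proof of Lemma B.1 hold. All implied constants are absolute.

Set $D=B-2+3\epsilon$. Equation 6 and $y\ge-\epsilon$ give $D\ge x^2+|y|+\epsilon$. We also have $\kappa\ge\frac95x^2$, so Equation 4 gives

$$
D-D'=B-B'\le2\epsilon\kappa. \tag{9}
$$

From $A=2/u+y$ we obtain $T=2+2x+O(D)$ and $m=2+x+O(D)$. Substituting into Equations 7 and 5,

$$
c=\tfrac12-x+O(D),\qquad \kappa x=4x^3+O(\kappa D),\qquad (x')^3-x^3=-2x^3+O(\kappa D).
$$

To cancel the term linear in $x$ in $c$, define $w=y+\epsilon/2+2\epsilon x^3$. By Equation 7,

$$
w'-(1-\kappa)w=\epsilon\Big[\kappa\big(\tfrac12-c\big)+2\big((x')^3-x^3\big)+2\kappa x^3\Big]=O(\epsilon\kappa D).
$$

Hence $|w'|\le(1-\kappa)|w|+K\epsilon\kappa D$ for an absolute constant $K>0$. Put $v=|w|-K\epsilon(D+2\epsilon)$. Equation 9 yields

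$$
v'\le(1-\kappa)|w|+K\epsilon\kappa D-K\epsilon(D-2\epsilon\kappa+2\epsilon)=(1-\kappa)v.
$$

Since $0\le\kappa<1$ and $v_0\le|w_0|\le\frac1{10}$, we conclude that $v_t\le\frac1{10}\exp\big(-\sum_{s<t}\kappa_s\big)$.

Equations 9 and 6, together with $B_\infty\le2$, bound the total averaging weight:

$$
\sum_{s\ge0}\kappa_s\ge\frac{B_0-B_\infty}{2\epsilon}\ge\frac{x_0^2-\epsilon}{2\epsilon}.
$$

Finally, $w_t\to B_\infty-2+\epsilon/2$ and $\lim_t D_t\le3\epsilon$. Letting $t\to\infty$ in the bound on $v_t$ gives

$$
\Big|B_\infty-2+\frac\epsilon2\Big|\le5K\epsilon^2+\frac{e^{1/2}}{10}\exp\Big(-\frac{x_0^2}{2\epsilon}\Big).
$$

As $B_\infty=\lim_t\eta\lambda_t$, the theorem holds with $C=5K$. $\square$
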